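# MPPI at Any Sample Size: Exact Contraction Analysis and Covariance Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model Predictive Path Integral control (MPPI) replaces a control sequence by a softmax average of $N$ random perturbations of it. Yi et al. (2024) proved that, on quadratic costs, this update contracts toward the optimum in the limit $N\to\infty$. Later finite-sample guarantees compare the update with that limit, and at low temperature they need exponentially many samples in the dimension. We analyze the finite-sample update directly. For quadratic costs, every $N\ge3$, and every temperature, covariance and starting point, we give an exact formula for the mean contraction and a mean-square bound. Upper and lower bounds then show that the rate is the infinite-sample rate with the temperature $\lambda$ replaced by $\max\{\lambda,\lambda_c\}$, where $\lambda_c$ is explicit. The bounds match asymptotically as $N$ and the effective dimension grow, at any relative speed. We use them to find a covariance whose long-run error at zero temperature is optimal up to a universal constant. Finally, for strongly convex and some nonconvex costs, we prove a global guarantee that needs only three samples per iteration.

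## 1 Introduction

Sampling-based Model Predictive Control (MPC) needs only a simulator and parallel hardware, which has made it common in robotics and model-based reinforcement learning. Its standard form is MPPI (Williams et al., 2017). Yi et al. (2024) analyzed MPPI on a quadratic cost $J(U)=J^*+(U-U^*)^\top D(U-U^*)$. Their Theorem 1 rests on the limit

$$U_{\rm out}-U^*\ \xrightarrow[N\to\infty]{p}\ \Big(I+\frac2\lambda\Sigma D\Big)^{-1}(U_{\rm in}-U^*),\tag{1}$$

where $\Sigma$ is the sampling covariance. In this limit the cost gap is multiplied by at most $\|(I+\frac2\lambda D^{1/2}\Sigma D^{1/2})^{-2}\|$. They left the finite-sample analysis open.

However, (1) can be far from what the algorithm does. As $\lambda\to0$ it predicts an exact solution in one step, while MPPI merely returns the best of its $N$ samples. The finite-sample bounds proved since (Section 2.2) control the deviation from the infinite-sample update, so they say nothing once a few samples carry most of the weight. This paper determines the contraction rate at all sample sizes. We make three contributions.

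- **Exact contraction.** We replace (1) by an identity that holds for every $N\ge3$, together with a bound on the expected cost (Theorem 1). We then bound the rate explicitly from both sides (Theorem 2). The limit (1) is a special case.
- **Covariance design.** At zero temperature and fixed $\det\Sigma$, the choice $\Sigma\propto D^{-1}$ minimizes the long-run error up to a universal constant. The choice $\Sigma\propto D^{-1/2}$ derived from (1) can lose an unbounded factor (Theorem 3).
- **Non-quadratic costs.** The contraction extends to strongly convex costs and a nonconvex class (Theorem 4). For smooth strongly convex costs, MPPI with three samples per iteration reaches any accuracy after polynomially many rollouts (Corollary 5).

## 2 Preliminaries and Related Work

**Notations.** The control sequence is $U\in\mathbb R^d$ with $d=mH$, where $m$ is the input dimension and $H$ the horizon. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Order statistics are $T_{(1)}\le T_{(2)}\le\cdots$. The letters $c,C$ denote positive universal constants that may change from line to line.

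### 2.1 Optimal Control and MPC

At each time step, MPC approximately minimizes

$$J(U)=\sum_{h=1}^H c_h(x_h,u_h)+c_f(x_{H+1}),\qquad x_{h+1}=F_h(x_h,u_h),$$

and applies the first input. Like Yi et al. (2024), we study this inner problem. For time-varying LQR with positive definite input weights, $J$ is quadratic with $D\succ0$.

### 2.2 Sampling-based MPC and Its Convergence Theory

Infinite-sample MPPI has been studied through Laplace asymptotics (Homburger et al., 2025), preconditioned gradient descent (Fazlyab et al., 2026) and consensus-based optimization (Fornasier et al., 2026). Finite-sample results add an importance-sampling error to the infinite-sample update (Yoon et al., 2022; Fazlyab et al., 2026; Yoon and Kim, 2026; Lei et al., 2026). Ito et al. (2026) show that strong contraction in (1) forces a small effective sample size, which is where that error is large.

The closest result is by Fiedler and Borghi (2026), who treat very general nonconvex costs. Consider LQR with initial distance $r$, accuracy $\varepsilon\le2r$, $n$ iterations and failure probability $\delta$. Their Corollary 8 takes $1/\lambda\gtrsim d\|D^{-1}\|/\varepsilon^2$ and

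$$N\ge\frac{12n}{\delta}\Big(1+\frac{2\|D\|\|\Sigma\|}{\lambda}\Big)^{d/2}\exp\Big(\frac{r^2\|\Sigma^{-1}\|}{2}\Big).\tag{2}$$

This is exponential in $d$ for every choice of $\Sigma$. We cover fewer costs, but require only $N\ge3$.

Several ideas we use come from elsewhere. Chatterjee and Diaconis (2018) showed that importance sampling needs about $e^{\rm KL}$ samples, and we determine what MPPI does on both sides of this threshold. The answer parallels the freezing transition of Derrida's (1981) random energy model. We represent softmax selection by the Gumbel-max trick (see Huijben et al., 2021), as Aminian et al. (2025) do for soft best-of-$N$ sampling. Lemma 7 is a weighted form of classical noncentral chi-square identities (Judge and Bock, 1978).

At $\lambda=0$, MPPI is an evolution strategy. Progress rates and residual errors of such strategies on quadratics have long been studied, mainly in high-dimensional limits (Beyer, 2001; Akimoto et al., 2020). Inverse-Hessian sampling is familiar there (Hansen and Ostermeier, 2001) and in MPC (Aoyama et al., 2026; see also Pan et al., 2026). Our contribution on this point is the optimality guarantee for all $N$ and $d$.

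## 3 Problem Formulation

Fix $N\ge3$, $\Sigma\succ0$ and $\lambda\ge0$. One MPPI step draws independent samples $U_1,\dots,U_N\sim\mathcal N(U_{\rm in},\Sigma)$ and returns

$$U_{\rm out}=\sum_{k=1}^Nw_kU_k,\qquad w_k=\frac{e^{-J(U_k)/\lambda}}{\sum_le^{-J(U_l)/\lambda}}.$$

For $\lambda=0$ it returns the sample of least cost. Repeating the step with fresh samples gives iterates $U^{(0)},U^{(1)},\dots$.

We use coordinates $U=U^*+\Sigma^{1/2}Oy$, with $O$ a fixed orthogonal matrix, and put $f(y)=J(U)-J^*$. Let $z,Y_k,z^+,z^{(t)}$ be the coordinates of $U_{\rm in},U_k,U_{\rm out},U^{(t)}$. Thus $Y_k\sim\mathcal N(z,I)$.

For the analysis only, take independent standard exponentials $E_k$ and give sample $k$ the *score* $T_k=f(Y_k)+\lambda\log E_k$. Define the *winning margin* and the *effective temperature* by

$$\Delta=T_{(2)}-T_{(1)},\qquad \lambda_N=2\,\mathbb E[T_{(3)}-T_{(2)}].$$

Both depend on $U_{\rm in}$.

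## 4 Main Theoretical Results

How fast does MPPI contract with a given number of samples? When does lowering $\lambda$ stop helping? Which covariance is then best? Section 4.1 answers the first two questions and Section 4.2 the third. Section 4.3 treats non-quadratic costs. All proofs are in Appendix A.

### 4.1 Convergence Analysis for Quadratic $J(U)$

Let $J(U)=J^*+(U-U^*)^\top D(U-U^*)$ with $D\succ0$. Let $a_1\ge\dots\ge a_d>0$ be the eigenvalues of $2\Sigma D$, and choose $O$ so that $f(y)=\frac12\sum_ia_iy_i^2$. Functions of the diagonalizable matrix $2\Sigma D$ act on its eigenvalues.

**Theorem 1 (Exact contraction).** *For $a>0$ let $\rho(a)=1-\mathbb E e^{-\Delta/a}$. For all $N\ge3$, $\lambda\ge0$, $\Sigma\succ0$ and $U_{\rm in}$, the following hold.*

*(i) The mean output satisfies*

$$\mathbb E U_{\rm out}-U^*=\rho(2\Sigma D)\,(U_{\rm in}-U^*),\qquad \frac{\lambda}{\lambda+a}\le\rho(a)\le\frac{\lambda_N}{\lambda_N+a}<1.\tag{3}$$

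*(ii) There is a function $\rho_2$ with $0\le\rho_2\le\rho$ such that*

$$\mathbb E(z_i^+)^2=\rho_2(a_i)\,z_i^2+\Big(1+\frac{\lambda}{a_i}\Big)\Big(\rho(a_i)-\frac{\lambda}{\lambda+a_i}\Big).\tag{4}$$

*Consequently,*

$$\mathbb EJ(U_{\rm out})-J^*\le\max_i\rho_2(a_i)\,\big(J(U_{\rm in})-J^*\big)+\frac d2(\lambda_N-\lambda).\tag{5}$$

*(iii) If $\lambda>0$ and $N\to\infty$ with all else fixed, then $\lambda_N\to\lambda$ and $\rho_2(a)\to(1+a/\lambda)^{-2}$.*

So every eigendirection contracts in mean, however degenerate the weights are. By (iii), the limit (1) holds in mean square, and (5) tends to the cost bound of Yi et al. The last term of (4) is the sampling noise. It is exactly proportional to the amount by which the contraction falls short of (1).

To make the rate explicit, define for $\beta\ge0$

$$K(\beta)=\frac12\sum_{i=1}^d\Big[\log(1+\beta a_i)-p_i+p_i^2z_i^2\Big],\qquad p_i=\frac{\beta a_i}{1+\beta a_i}.$$

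This is the KL divergence of the sampling distribution tilted by $e^{-\beta J}$ from the untilted one. It increases strictly from $0$ to $\infty$. For real $n>1$, define the *critical temperature* $\lambda_c(n)$ and the function $\Lambda(n)$ by

$$K\big(1/\lambda_c(n)\big)=\log n,\qquad\Lambda(n)=\max\{\lambda,\lambda_c(n)\}.$$

Write $\lambda_c=\lambda_c(N)$ and $\Lambda=\Lambda(N)$. Let $d_{\rm eff}=\sum_ia_i^2/a_1^2$ and $\eta=\max\{1/\log N,\ 8/d_{\rm eff}\}$.

**Theorem 2 (Sharp rate).** *In the setting of Theorem 1, the following hold for all $a>0$.*

*(i) We have $\Lambda/2\le\lambda_N\le C\Lambda$, and*

$$1-\frac{4a}{\Lambda}\log\Big(1+\frac{\Lambda}{4a}\Big)\le\rho(a)\le\Big(1+\frac{a}{C\Lambda}\Big)^{-1},\qquad\rho_2(a)\le\Big(1+\frac a{C\Lambda}\Big)^{-2}.$$

*(ii) There is a universal bounded function $\omega\ge0$, with $\omega(\eta)\to0$ as $\eta\to0$, such that whenever $d_{\rm eff}\ge8$,*

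$$\Big(1+\frac{(1+3\eta)\,a}{\Lambda}\Big)^{-1}\le\rho(a)\le\Big(1+\frac{a}{(1+\omega(\eta))\Lambda}\Big)^{-1}.$$

In words, the mean of finite-sample MPPI obeys (1) at temperature $\max\{\lambda,\lambda_c\}$. This temperature equals $\lambda$ exactly when $N\ge e^{K(1/\lambda)}$. Lowering $\lambda$ below $\lambda_c$ does not improve the rate to leading order. Theorem 2 also turns (5) into

$$\mathbb EJ(U_{\rm out})-J^*\le\Big\|\Big(I+\frac{2}{C\Lambda}D^{1/2}\Sigma D^{1/2}\Big)^{-2}\Big\|\big(J(U_{\rm in})-J^*\big)+\frac d2(\lambda_N-\lambda).$$

**Example (Time-varying LQR).** The variance of one sampled cost is $\sigma_J^2=\sum_ia_i^2(\frac12+z_i^2)$. Since $p_i^2/2\le\log(1+\beta a_i)-p_i\le\beta^2a_i^2/2$, we get

$$\frac{\sigma_J}{\sqrt{2\log N}}-a_1\le\lambda_c\le\frac{\sigma_J}{\sqrt{2\log N}}.\tag{6}$$

Take $d=128$ and $N=8192$, the sizes in the quadrotor experiments of Yi et al., and suppose all $a_i$ equal $a$. Then $\lambda_c\ge0.88a$, and Theorem 2(ii) gives $\rho(a)\ge0.39$ at every temperature. The factor in (1) tends to $0$ as $\lambda\to0$.

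### 4.2 Optimal Covariance Design

Yi et al. fix $\det\Sigma=\alpha$, let $N\to\infty$ and then $\lambda\to0$, and obtain $\Sigma\propto D^{-1/2}$ from a one-step criterion. We set $\lambda=0$ and keep $N$ finite. The iterates then keep fluctuating around $U^*$, so we measure the long-run error

$$\mathcal L(\Sigma)=\Big(\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\sqrt{J(U^{(t)})-J^*}\Big)^2.$$

Let $g_j=(a_1\cdots a_j)^{1/j}$. Note that $g_d=2(\alpha\det D)^{1/d}$ is the same for all $\Sigma$ of determinant $\alpha$.

**Theorem 3.** *Let $J$ be quadratic, $\lambda=0$ and $\Sigma^*=(\alpha\det D)^{1/d}D^{-1}$. For every $N\ge3$, every starting point and every $\Sigma$ with $\det\Sigma=\alpha$,*

$$\mathcal L(\Sigma)\ge c\max_{1\le j\le d}\frac{j\,g_j}{N^{2/j}-1},\qquad\mathcal L(\Sigma^*)\le C\,\frac{d\,g_d}{N^{2/d}-1}.$$

*In particular, $\mathcal L(\Sigma^*)\le C\,\mathcal L(\Sigma)$.*

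Suppose half the eigenvalues of $D$ equal $\kappa\ge1$ and half equal $1$. For $\Sigma\propto D^{-1/2}$, taking $j=d/2$ gives $\mathcal L(\Sigma)/\mathcal L(\Sigma^*)\ge c\,\kappa^{1/4}/(N^{2/d}+1)$, which is unbounded in $\kappa$.

### 4.3 Generalization Beyond the Quadratic $J(U)$

The same effective temperature controls non-quadratic costs. Let $f$ be locally Lipschitz, with gradient of polynomial growth. Assume that for some $\gamma\in(0,1]$, $\mu>0$ and $b\ge0$,

$$\langle\nabla f(y),y\rangle\ge\gamma f(y)-b\quad\text{a.e.},\qquad f(y)\ge\frac\mu2|y|^2.\tag{7}$$

A $\mu$-strongly convex $f$ satisfies (7) with $\gamma=1$ and $b=0$. For $b=0$ the first condition is quasar-convexity (Hardt et al., 2018), and $b>0$ allows spurious local minima.

**Theorem 4.** *Assume (7), and let $R_b=2b/(\gamma\mu)$. For all $N\ge3$, $\lambda>0$ and $z$,*

$$\mathbb E|z^+|^2\le R_b+\frac{\lambda_N}{\lambda_N+\gamma\mu}\big(|z|^2+2d-R_b\big)_+.\tag{8}$$

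*If also $\sqrt f$ is $\sqrt{L/2}$-Lipschitz, which holds when $\nabla f$ is $L$-Lipschitz, then*

$$\lambda_N\le4\lambda+CL\sqrt{\frac{|z|^2+d}{\log N}}.\tag{9}$$

These bounds hold at every $z$, so they can be iterated from any starting point.

**Corollary 5.** *Under both assumptions of Theorem 4, let $\kappa=L/(\gamma\mu)$, $S=\sqrt{d+\log N}$ and*

$$R=C_1\Big(\sqrt{\frac{b+\lambda S^2}{\gamma\mu}}+\frac{\kappa S^2}{\sqrt{\log N}}\Big),$$

*where $C_1$ is a large universal constant. For every $\delta\in(0,1)$ and every $t\ge2R|z^{(0)}|/S^2$,*

$$\mathbb P\Big(|z^{(t)}|>CR\log\frac{R}{S\delta}\Big)\le\delta.$$

For small $\lambda$ and $b$, the required time is $O(\kappa|z^{(0)}|/\sqrt{\log N})$. For distant starting points this is optimal up to the factor $\kappa$. Indeed, the expected maximum of $N$ standard Gaussians is at most $\sqrt{2\log N}$, so projecting on $z^{(0)}$ gives $\mathbb E|z^{(t)}|\ge|z^{(0)}|-t\sqrt{2\log N}$.

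To compare with (2), let $J$ be smooth and strongly convex with condition number $\kappa$. Take $N=3$, any $\lambda\in(0,L]$, and $\Sigma=\sigma^2I$ with $\sigma=c\varepsilon/(\kappa d\log(2\kappa d/\delta))$. Then $|U^{(t)}-U^*|\le\varepsilon$ with probability at least $1-\delta$ at each time

$$t\ge C\kappa^2d\,\frac{|U^{(0)}-U^*|}{\varepsilon}\log\frac{2\kappa d}{\delta}.$$

## 5 Limitations and Future Work

Our results are theoretical and concern the unconstrained inner problem. Closed-loop versions remain open. The constants $C$ are not optimized, and for $d_{\rm eff}<8$ the two bounds on $1-\rho$ in Theorem 2 differ by a logarithm. Theorem 3 covers only $\lambda=0$. For $b>0$, Theorem 4 reaches only a neighborhood of $U^*$, so it does not replace the large-sample global optimization results of Fiedler and Borghi (2026). Since $\lambda_N$ can be estimated from rollouts, it may also be useful for adapting $\lambda$ and $\Sigma$ online.

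## Appendix A Proof Details

We use three standard results.

- *Prékopa (1973).* Marginals of log-concave functions are log-concave.
- *Chebyshev's association inequality.* Two nondecreasing functions of one real random variable have nonnegative covariance.
- *Gaussian isoperimetry (Borell, 1975).* Let $\Phi$ be the standard normal distribution function. If a set has standard Gaussian measure at least $\Phi(x)$, its closed $\epsilon$-neighborhood has measure at least $\Phi(x+\epsilon)$.

Let $(Y,T)$ be a generic sample with its score, and let $q=\mathcal N(z,I)$. The distribution function of $\lambda\log E_1$ is $\Psi(t)=1-\exp(-e^{t/\lambda})$, or $\Psi=\mathbf 1_{[0,\infty)}$ if $\lambda=0$. For $\lambda>0$ and $u=e^{t/\lambda}$, we have $\Psi'/\Psi=\lambda^{-1}u/(e^u-1)$. This is nonincreasing in $t$ and at most $1/\lambda$. In particular, $\Psi$ is log-concave. Put

$$G(s)=\mathbb P(T\le s)=\mathbb E\,\Psi(s-f(Y)),\qquad\theta(s)=G(s)/G'(s)\ge\lambda.$$

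In all our settings $G$ is continuous, and has a positive continuous derivative on $\{G>0\}$. The variables $B_j=G(T_{(j)})$ are the order statistics of $N$ uniforms, and

$$T_{(j)}-T_{(i)}=\int_{B_i}^{B_j}\theta(G^{-1}(u))\,\frac{du}{u}.\tag{10}$$

Write $k^*=\arg\min_kT_k$ and $\Delta_3=T_{(3)}-T_{(1)}$. The next lemma does not need $f$ to be quadratic.

**Lemma 6.**

*(a) $\mathbb P(k^*=k\mid Y_1,\dots,Y_N)=w_k$. Hence $z^+=\mathbb E[Y_{k^*}\mid Y_1,\dots,Y_N]$.*

*(b) Given $T_{(2)}=s$, the pair $(Y_{k^*},T_{(1)})$ has the law of $(Y,T)$ given $T\le s$. In particular, $Y_{k^*}$ has law $\nu_s(dy)=\Psi(s-f(y))\,q(dy)/G(s)$.*

*(c) $\mathbb E\theta(T_{(2)})=\lambda_N$, and $\mathbb E\frac{\theta(T_{(2)})}{\theta(T_{(2)})+a}\le\frac{\lambda_N}{\lambda_N+a}$ for $a>0$.*

*(d) For $p\in(0,1)$, $\ \mathbb E[\Delta_3^2;\,B_3>p]\le2N\operatorname{Var}(T)\,\mathbb P(\mathrm{Bin}(N-1,p)\le2)$.*

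*Proof.* (a) Given the samples, the $e^{T_k/\lambda}$ are independent exponentials with rates proportional to $w_k$. The case $\lambda=0$ is immediate.

(b) The variable $\min_{l\ne k}T_l$ is independent of $(Y_k,T_k)$. We have $k^*=k$ exactly when $T_k$ lies below this variable, which then equals $T_{(2)}$.

(c) The density of $T_{(2)}$ is $N(N-1)G(1-G)^{N-2}G'$. Hence

$$\mathbb E\theta(T_{(2)})=N(N-1)\int G^2(1-G)^{N-2}ds=2\int\mathbb P(T_{(2)}\le s<T_{(3)})\,ds=\lambda_N.$$

The second claim is Jensen's inequality.

(d) We have $\Delta_3^2\le2\sum_k(T_k-\mathbb ET)^2$. If $B_3>p$, then at most two indices $l\neq k$ have $G(T_l)\le p$. The latter event is independent of $T_k$. ∎

### A.1 Proof Details for Quadratic $J(U)$

Here $f$ is convex, so $\Psi(s-f(y))$ is log-concave in $(s,y)$. By Prékopa's theorem, $G$ is log-concave. Thus $\theta$ is nondecreasing, and

$$G(s+t)\le G(s)\,e^{t/\theta(s)}\quad\text{for all }t\in\mathbb R.\tag{11}$$

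Let $\mathcal E,\mathcal E'$ be standard exponentials, independent of each other and of everything else.

**Lemma 7.** *Write $f=f(Y)$, and let $[Y]_i$ be the $i$-th coordinate of $Y$. For bounded measurable $g$,*

$$\mathbb E\big[[Y]_i\,g(f)\big]=z_i\,\mathbb Eg(f+a_i\mathcal E),$$

$$\mathbb E\big[[Y]_i^2\,g(f)\big]=\mathbb Eg(f+a_i\mathcal E)+z_i^2\,\mathbb Eg(f+a_i\mathcal E+a_i\mathcal E').$$

*Proof.* Under the tilt $e^{-\beta f}$, the coordinate $[Y]_i$ is Gaussian with mean $z_i/(1+\beta a_i)$ and variance $1/(1+\beta a_i)$. Also $\mathbb Ee^{-\beta a_i\mathcal E}=1/(1+\beta a_i)$. So both identities hold for $g(t)=e^{-\beta t}$, $\beta\ge0$. Each side integrates $g$ against a finite signed measure on $[0,\infty)$, and such a measure is determined by its Laplace transform. ∎

**Proof of Theorem 1(i) and (ii).** View $w_k$ as a function of the cost vector $\mathbf f=(f(Y_l))_{l\le N}$. Let $e_k$ be the unit vectors of $\mathbb R^N$. Ties have probability zero throughout.

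*The mean.* For $t\ge0$, Lemma 6(a) applied to shifted costs gives

$$h(t):=\sum_k\mathbb Ew_k(\mathbf f+te_k)=\sum_k\mathbb P\Big(T_k+t<\min_{l\ne k}T_l\Big)=\mathbb P(\Delta>t).$$

Apply Lemma 7 to sample $k$, conditionally on the others, and sum over $k$:

$$\mathbb Ez_i^+=z_i\,\mathbb Eh(a_i\mathcal E)=z_i\,\mathbb P(\Delta>a_i\mathcal E)=\rho(a_i)z_i.$$

This is the identity in (3), because $\Sigma^{1/2}O$ diagonalizes $2\Sigma D$. By Lemma 6(b) and (11),

$$\mathbb P(\Delta>a\mathcal E\mid T_{(2)}=s)=\frac{\mathbb EG(s-a\mathcal E)}{G(s)}\le\frac{\theta(s)}{\theta(s)+a}.\tag{12}$$

Lemma 6(c) now gives the upper bound in (3).

*The second moment.* Expand $(z_i^+)^2=\sum_{k,l}[Y_k]_i[Y_l]_iw_kw_l$. Use the first identity of Lemma 7 twice when $k\ne l$, and the second when $k=l$. This gives $\mathbb E(z_i^+)^2=\rho_2(a_i)z_i^2+v(a_i)$, where, with $s=a\mathcal E$ and $t=a\mathcal E'$,

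$$\rho_2(a)=\mathbb E\sum_{k,l}(w_kw_l)(\mathbf f+se_k+te_l),\qquad v(a)=\mathbb E\sum_kw_k^2(\mathbf f+se_k).\tag{13}$$

For $\lambda>0$ we have $w_k^2=w_k+\lambda\,\partial_kw_k$. Integration by parts, with $h(0)=1$, gives $\mathbb Eh'(a\mathcal E)=(\rho(a)-1)/a$. Therefore

$$v(a)=\rho(a)-\frac\lambda a\big(1-\rho(a)\big).$$

This also holds for $\lambda=0$, where $w_k^2=w_k$, and it proves (4). Since $v\ge0$, we get the lower bound in (3). The upper bound in (3) gives $v(a)\le(\lambda_N-\lambda)/(\lambda_N+a)$. Multiplying (4) by $a_i/2$ and summing yields (5).

*Bounds on $\rho_2$.* Let $\mathbf T$ and $\mathbf T'$ be score vectors built from the same samples with independent exponentials. Call $(k,l)$ *admissible* if $k$ indexes the smallest entry of $\mathbf T+se_k+te_l$ and $l$ indexes the smallest entry of $\mathbf T'+se_k+te_l$. The double sum in (13) is the conditional expectation of the number of admissible pairs.

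Suppose $s\ge t$ and $(k,l)$ is admissible. Then $T_k+s<T_j+t$ for all $j\ne k$, so $k=k^*$ and $\Delta>s-t$. Moreover, $l$ must index the smallest entry of $\mathbf T'+se_k$. So at most one pair is admissible. The case $s<t$ is symmetric. Since $|s-t|$ has the law of $a\mathcal E$,

$$\rho_2(a)\le\mathbb P(\Delta>|s-t|)=\rho(a).$$

We record one more bound. Among the three smallest entries of $\mathbf T$, one has index outside $\{k,l\}$. Admissibility therefore forces $\Delta_3>s$, and likewise $\Delta_3'>t$. Hence

$$\rho_2(a)\le\mathbb E[\Delta_3\Delta_3']/a^2\le\mathbb E\Delta_3^2/a^2.\tag{14}$$

∎

Part (iii) is proved after Theorem 2, for which we need two more lemmas.

**Lemma 8.** *The function $\Lambda(n)$ is nonincreasing, and $(n^2-1)\Lambda(n)$ is nondecreasing. For $1<n\le n'$,*

$$\Lambda(n')\ge\Lambda(n)\,(n/n')^{\max\{1/\log n,\ 8/d_{\rm eff}\}}.$$

*Proof.* It suffices to prove these claims for $\lambda_c(n)$. Write $K=\sum_iK_i$ and $V=\beta K'(\beta)=\sum_iV_i$. Then

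$$2V_i=p_i^2+2p_i^2(1-p_i)z_i^2,\qquad\frac{d\log\lambda_c(n)}{d\log n}=-\frac1{V(1/\lambda_c(n))}<0.$$

We have $e^{-2K_i}=(1-p_i)e^{p_i}e^{-p_i^2z_i^2}\ge(1-p_i^2)(1-p_i^2z_i^2)\ge1-2V_i$. Since $1-e^{-x}$ is subadditive, $2V\ge1-e^{-2K}=1-n^{-2}$. This gives the second claim.

If $\beta a_1\le1$, then all $p_i\le\frac12$, so $2K_i\le p_i^2+p_i^2z_i^2\le2V_i$. If $\beta a_1>1$, then $p_i\ge a_i/(2a_1)$, so $V\ge d_{\rm eff}/8$. Thus $V\ge\min\{K,d_{\rm eff}/8\}$, which gives the last claim. ∎

**Lemma 9.** *We have $\theta(s)\ge\Lambda(1/G(s))$ whenever $G(s)>0$. For each $\epsilon\in(0,1)$ there is $c_\epsilon\in(0,1)$, depending only on $\epsilon$, such that*

$$\theta(s)\le(1-\epsilon)^{-3}\Lambda\big(c_\epsilon/G(s)\big)\quad\text{whenever }0<G(s)<c_\epsilon.$$

*Proof.* Put $r=1/\theta(s)$.

*Lower bound.* Let $m_i=\mathbb EG(s-a_i\mathcal E)/G(s)$. By (12), $m_i\le1/(1+ra_i)$. Lemma 7 with $g=\Psi(s-\cdot)$ shows that coordinate $i$ has mean $m_iz_i$ under $\nu_s$, and second moment

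$$m_i+z_i^2\,\frac{\mathbb EG(s-a_i\mathcal E-a_i\mathcal E')}{G(s)}\le m_i+z_i^2m_i^2.$$

The inequality uses log-concavity in the form $G(s-t-t')G(s)\le G(s-t)G(s-t')$ for $t,t'\ge0$. So the variance $\tau_i$ of coordinate $i$ is at most $m_i$.

The density of $\nu_s$ relative to $q$ is at most $1/G(s)$. A product Gaussian maximizes entropy for given coordinate variances. Therefore

$$\log\frac1{G(s)}\ge{\rm KL}(\nu_s\|q)\ge\frac12\sum_i\big[\tau_i-1-\log\tau_i+(1-m_i)^2z_i^2\big]\ge K(r).$$

The last step uses $\tau_i\le m_i\le1/(1+ra_i)$ and the fact that $x-1-\log x$ decreases on $(0,1]$. Hence $\theta(s)\ge\lambda_c(1/G(s))$. We already know that $\theta\ge\lambda$.

*Upper bound.* For $\beta\ge0$ with $\beta\lambda<1$, let

$$\varphi(\beta)=\log\mathbb Ee^{-\beta T}=-\frac12\sum_i\big[\log(1+\beta a_i)+p_iz_i^2\big]+\log\Gamma(1-\beta\lambda).$$

Differentiation gives $\beta\varphi'(\beta)-\varphi(\beta)=K(\beta)+K_0(\beta\lambda)$. Here $K_0(x)=-x\Gamma'(1-x)/\Gamma(1-x)-\log\Gamma(1-x)$ is continuous on $[0,1)$ and vanishes at $0$. Define

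$$c_\epsilon=\epsilon^{1/\epsilon}\exp\Big(-\max_{[0,1-\epsilon]}K_0\Big),\qquad\beta=\frac{1-\epsilon}{\Lambda(c_\epsilon/G(s))},\qquad\beta'=(1-\epsilon)\beta.$$

Then $K(\beta)\le\log(c_\epsilon/G(s))$ and $\beta\lambda\le1-\epsilon$. Let $\mathbb Q$ be the law of $T$ tilted by $e^{-\beta'T}$. Hölder's inequality and the convexity bound $\varphi(\beta')\ge\varphi(\beta)-\epsilon\beta\varphi'(\beta)$ give

$$\mathbb Q(T\le s)\le G(s)^\epsilon e^{(1-\epsilon)\varphi(\beta)-\varphi(\beta')}\le\big(G(s)\,e^{K(\beta)+K_0(\beta\lambda)}\big)^\epsilon\le\epsilon.$$

Suppose $r<\beta'$. For $t\ge s$, monotonicity of $\theta$ and (11) give $G'(t)\le rG(s)e^{r(t-s)}$. Thus

$$\mathbb E[e^{-\beta'T};T>s]\le\frac r{\beta'-r}G(s)e^{-\beta's}\le\frac r{\beta'-r}\,\mathbb E[e^{-\beta'T};T\le s].$$

It follows that $\mathbb Q(T\le s)\ge1-r/\beta'$, and so $r\ge(1-\epsilon)\beta'$. This last inequality is trivial if $r\ge\beta'$, and it is the claimed bound. ∎

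**Proof of Theorem 2.**

*Step 1: $\mathbb E\Delta_3^2\le C\Lambda^2$.* Put $c_*=c_{1/2}$. On $\{B_3\le c_*/2\}$, formula (10) and Lemmas 8 and 9 give

$$\Delta_3\le8\Lambda(c_*/B_3)\log(B_3/B_1)\le C\Lambda\cdot(1+N^2B_3^2)\log(B_3/B_1).$$

Each moment of $NB_3$ is bounded uniformly in $N$, and $B_1/B_3$ is distributed as the minimum of two uniforms. So this event contributes at most $C\Lambda^2$.

For the complement, $K(1/\lambda_c)=\log N$ implies $1+a_1/\lambda_c\le eN^2$. By (6), $\sigma_J\le eN^2\sqrt{2\log N}\,\lambda_c$. Hence $\operatorname{Var}T=\sigma_J^2+\pi^2\lambda^2/6\le CN^5\Lambda^2$. The binomial probability in Lemma 6(d), with $p=c_*/2$, decays exponentially in $N$. So the complement also contributes at most $C\Lambda^2$.

*Step 2: bounds on $\lambda_N$ and the upper bounds in (i).* Step 1 gives $\lambda_N\le2\mathbb E\Delta_3\le C\Lambda$, and (3) then bounds $\rho$. With $x=a/(C\Lambda)$, the inequalities $\rho_2\le\rho$ and (14) give

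$$\rho_2(a)\le\min\{(1+x)^{-1},x^{-2}\}\le(1+x/3)^{-2}.$$

A union bound over pairs gives $\mathbb P(NB_2\le y)\le y^2/2$. By Lemmas 6(c) and 9, $\lambda_N\ge\mathbb E\Lambda(1/B_2)\ge\Lambda/2$.

*Step 3: the lower bounds on $\rho$.* By Lemma 8, for all $u\in(0,1)$,

$$\Lambda(1/u)\ge c_0\,\Lambda\,\min\{1,Nu\}^\xi.$$

This holds both for $(c_0,\xi)=(8/9,2)$ and for $(c_0,\xi)=(1,\eta)$. The ratio $W=B_1/B_2$ is uniform and independent of $B_2$. By (10) and Lemma 9,

$$\Delta\ge c_0\,\Lambda\,\min\{1,NB_2\}^\xi X,\qquad X=(1-W^\xi)/\xi.$$

The variable $X$ has survival function $\bar F(t)=(1-\xi t)^{1/\xi}$ on $[0,1/\xi]$, density $\bar F(t)/(1-\xi t)$ and mean $1/(1+\xi)$. For $x>0$, apply the association inequality to $-e^{-xt}$ and $1/(1-\xi t)$ under the density $(1+\xi)\bar F$. It gives $\mathbb Ee^{-xX}\le(1+\xi)(1-\mathbb Ee^{-xX})/x$, that is,

$$\mathbb Ee^{-xX}\le\big(1+x/(1+\xi)\big)^{-1}.$$

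By the union bound in Step 2, $\min\{1,NB_2\}^2$ stochastically dominates a uniform variable $W'$. Therefore

$$1-\rho(a)=\mathbb Ee^{-\Delta/a}\le\mathbb E\Big(1+\frac{c_0\Lambda\,(W')^{\xi/2}}{(1+\xi)a}\Big)^{-1}.$$

For $(c_0,\xi)=(8/9,2)$, use $8/27\ge1/4$ and integrate over $W'$. This gives the lower bound in (i).

If $d_{\rm eff}\ge8$, then $\eta\le1$, and we take $(c_0,\xi)=(1,\eta)$. The right side is $\mathbb E\frac{Q}{1+Q}$ with $Q=(1+\eta)a(W')^{-\eta/2}/\Lambda$. We have

$$\mathbb EQ=\frac{1+\eta}{1-\eta/2}\cdot\frac a\Lambda\le(1+3\eta)\frac a\Lambda,$$

so Jensen's inequality gives the lower bound in (ii).

*Step 4: the upper bound in (ii).* Fix $\epsilon\in(0,1)$ and $A>1$, and suppose $c_\epsilon N>A$. On $\{NB_3\le A\}$, use (10), Lemma 9 and $\mathbb E\log(B_3/B_2)=\frac12$. The complement has probability at most $3/A$, and there we use Step 1 with Cauchy–Schwarz. Together these give

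$$\lambda_N\le(1-\epsilon)^{-3}\Lambda(c_\epsilon N/A)+C\Lambda/\sqrt A.\tag{15}$$

Along any sequence of problems with $\eta\to0$, we have $N\to\infty$, and $\Lambda(c_\epsilon N/A)/\Lambda\to1$ by Lemma 8. Letting $A\to\infty$ and $\epsilon\to0$ afterwards gives $\limsup\lambda_N/\Lambda\le1$.

Define $\omega(\eta)$ as the supremum of $(\lambda_N/\Lambda-1)_+$ over all problems whose parameter is at most $\eta$. It is bounded by Step 2, and we have just shown that it tends to $0$. Now apply (3). ∎

**Proof of Theorem 1(iii).** For a fixed problem $\lambda_c(n)\to0$, so $\Lambda(n)=\lambda$ for large $n$. Then (15) gives $\limsup\lambda_N\le\lambda$, while (3) gives $\lambda_N\ge\lambda$.

By the law of large numbers, $\max_kw_k\le1/\sum_le^{-f(Y_l)/\lambda}\to0$ almost surely. The shifts in (13) multiply the softmax denominator by a factor in $[1-2\max_kw_k,1]$, and the diagonal terms sum to at most $\max_kw_k$. So the double sum tends to $e^{-(s+t)/\lambda}$. It is at most $1$, because at most one pair is admissible. Bounded convergence gives $\rho_2(a)\to(1+a/\lambda)^{-2}$. ∎

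### A.2 Proof Details for Optimal Covariance Design

**Proof of Theorem 3.**

*Lower bound.* The output is one of the $N$ samples, so the transition kernel is at most $N\cdot\mathcal N(z,I)$ as a measure. The $k$-step kernel is therefore at most $N^k\cdot\mathcal N(z,kI)$. Project on the first $j$ coordinates. The unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$, so for $t\ge k$,

$$\mathbb P\big(f(z^{(t)})\le\varepsilon\big)\le\Big(\frac{N^{2k/j}}{k}\cdot\frac{2e\,\varepsilon}{j\,g_j}\Big)^{j/2}.$$

Put $x=2\log N/j$ and $k=\lceil1/x\rceil$. If $x\ge1$, then $k=1$. If $x<1$, then $kx\le2$ and $1/k\le x$. In both cases $N^{2k/j}/k\le e^2(N^{2/j}-1)$. For

$$\varepsilon=\frac{jg_j}{8e^3(N^{2/j}-1)},$$

the probability is thus at most $\frac12$. Hence $\mathcal L(\Sigma)\ge\varepsilon/4$.

*Upper bound.* For $\Sigma^*$, all $a_i$ equal $g_d$. Put

$$y=|z|^2,\quad\ell=\log N,\quad\beta=g_d/\lambda_c,\quad u=\lambda_N/g_d,\quad r^2=d/(N^{2/d}-1).$$

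Theorem 2 gives $u\le C_0/\beta$ for a universal $C_0\ge1$. Theorem 1 gives

$$\mathbb E|z^+|^2\le\frac{u}{1+u}(y+d)=y+d-\frac{y+d}{1+u}.\tag{16}$$

The equation defining $\lambda_c$ implies

$$2\ell\le\beta^2(y+d),\qquad2\ell\le d\log(1+\beta)+y.\tag{17}$$

We claim that, for some $\zeta>0$ independent of $z$,

$$\mathbb E|z^+|^2-|z|^2\le\zeta\,(Cr-|z|).\tag{18}$$

Summing (18) over the iterations bounds the long-run average of $\mathbb E|z^{(t)}|$ by $Cr$. Since $f(z)=g_d|z|^2/2$, this proves the theorem. To prove (18), let $M=4(1+C_0)^2$.

Suppose first that $\ell\le Md$. By (17), $1+u\le C\sqrt{(y+d)/\ell}$. By (16), the left side of (18) is at most $d-c\sqrt\ell\,|z|$. Also $N^{2/d}-1\le C\ell/d$, so $d/\sqrt\ell\le Cr$. Thus (18) holds with $\zeta=c\sqrt\ell$.

Suppose now that $\ell>Md$, so that $dN^{-2/d}\le r^2\le d$. We take $\zeta=r$.

- If $y\ge\ell$, then (17) gives $1+u\le(1+C_0)\sqrt{y/\ell}$. The left side of (18) is then at most $d-2\sqrt{dy}\le-r|z|$.
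- If $y<\ell$, then (17) gives $1+\beta\ge e^{(2\ell-y)/d}\ge e^M$. Hence $u\le2C_0e^{(y-2\ell)/d}\le\frac14$. By (16), $\mathbb E|z^+|^2\le y/2$ when $y\ge d$, and $\mathbb E|z^+|^2\le Cr^2$ when $y<d$. In both cases the left side of (18) is at most $Cr^2-y/2\le(C+1)r^2-r|z|$. ∎

### A.3 Proof Details for Non-Quadratic $J(U)$

**Proof of Theorem 4.**

*Part 1: contraction.* Fix $s$, write $\mathbb E_s$ for expectation under $\nu_s$, and put $r=1/\theta(s)$. The variable $\psi=(\Psi'/\Psi)(s-f(Y))$ is a nonnegative nondecreasing function of $f(Y)$, and $\mathbb E_s\psi=r$. Gaussian integration by parts for the vector field $y\,\Psi(s-f(y))$ gives

$$\mathbb E_s\langle Y-z,Y\rangle=d-\mathbb E_s\big[\psi\,\langle\nabla f(Y),Y\rangle\big].$$

By (7) and the association inequality, the last expectation is at least

$$\gamma r\,\mathbb E_sf(Y)-rb\ \ge\ \tfrac12r\gamma\mu\,\mathbb E_s|Y|^2-rb.$$

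Also $\langle Y-z,Y\rangle\ge\frac12(|Y|^2-|z|^2)$. So $(1+r\gamma\mu)\,\mathbb E_s|Y|^2\le|z|^2+2d+2rb$, or equivalently

$$\mathbb E_s|Y|^2\le R_b+\frac{\theta(s)}{\theta(s)+\gamma\mu}\big(|z|^2+2d-R_b\big).$$

By Lemma 6(a) and Jensen's inequality, $\mathbb E|z^+|^2\le\mathbb E|Y_{k^*}|^2$. Averaging over $s=T_{(2)}$ with Lemma 6(b) and (c) proves (8).

*Part 2: effective temperature.* Let $f_{(j)}$ be the ordered sample costs. Given the samples, the $e^{T_k/\lambda}$ are independent exponential clocks with rates $e^{-f(Y_k)/\lambda}$. By memorylessness,

$$e^{T_{(j)}/\lambda}=\sum_{i\le j}E_i'/P_i.$$

Here the $E_i'$ are independent standard exponentials, and $P_i$ is the total rate remaining before the $i$-th ring. We have $P_1\ge P_2\ge P_3\ge e^{-f_{(3)}/\lambda}$ and $P_1-P_3\le2e^{-f_{(1)}/\lambda}$. Hence

$$e^{(T_{(3)}-T_{(2)})/\lambda}\le3\,e^{(f_{(3)}-f_{(1)})/\lambda}\,\frac{E_1'+E_2'+E_3'}{E_1'+E_2'}.$$

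The logarithm of the last fraction has mean $\frac12$. So $\lambda_N\le4\lambda+2\,\mathbb E[f_{(3)}-f_{(1)}]$.

Let $\chi(x)$ be the $\Phi(x)$-quantile of $\sqrt{f(Y)}$. By Gaussian isoperimetry, the nondecreasing function $\chi\ge0$ is $\sqrt{L/2}$-Lipschitz. The costs are jointly distributed as $\chi(Z_k)^2$, for independent standard Gaussians $Z_k$. Cauchy–Schwarz gives

$$\mathbb E[f_{(3)}-f_{(1)}]\le\sqrt{2L}\,\big(\mathbb Ef_{(3)}\big)^{1/2}\big(\mathbb E(Z_{(3)}-Z_{(1)})^2\big)^{1/2}.$$

Here $\mathbb Ef_{(3)}\le3\,\mathbb Ef(Y)\le\frac32L(|z|^2+d)$. It remains to show that $\mathbb E(Z_{(3)}-Z_{(1)})^2\le C/\log N$.

For $x<0$ we have $(\log\Phi)'(x)\ge|x|$. So on $\{Z_{(3)}\le-\sqrt{\log N}\}$,

$$Z_{(3)}-Z_{(1)}\le\frac{\log\big(\Phi(Z_{(3)})/\Phi(Z_{(1)})\big)}{\sqrt{\log N}},$$

and the numerator has bounded second moment. On the complement, apply Lemma 6(d) to the $Z_k$ with $p=\Phi(-\sqrt{\log N})\ge cN^{-2/3}$. That contribution is at most $CNe^{-cN^{1/3}}\le C/\log N$. This proves (9). ∎

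**Proof of Corollary 5.** We use the exponential drift method of Hajek (1982). Since $\kappa\ge1$, taking $C_1\ge2$ ensures $R\ge2S$. For $|z|\ge R$, (9) gives $\lambda_N/(\gamma\mu)\le u(|z|)$, where

$$u(x)=\frac{4\lambda}{\gamma\mu}+\frac{C\kappa x}{\sqrt{\log N}}.$$

If $C_1$ is large enough, then $R_b+2S^2(1+u(x))\le x^2/2$ for all $x\ge R$. So for $|z|\ge R$, (8) gives

$$\mathbb E|z^+|^2\le|z|^2-\frac{|z|^2-R_b-2d\,u(|z|)}{1+u(|z|)}\le|z|^2\Big(1-\frac1{2(1+u(|z|))}\Big).$$

Take square roots. Since $x/(1+u(x))$ is increasing,

$$\mathbb E|z^+|\le|z|-\frac{R}{4(1+u(R))}\le|z|-\frac{S^2}R.$$

For every $z$ we have $\big||z^+|-|z|\big|\le M:=\max_k|Y_k-z|$. Moreover, $\mathbb Ee^{M^2/4}\le N2^{d/2}\le e^{S^2}$, so $\mathbb Ee^{M^2/(4S^2)}\le e$ by Jensen's inequality. Hence $\mathbb Ee^{M/S}\le C$ and $\mathbb E[M^2e^{M/S}]\le CS^2$.

Put $\zeta=c/R$ with $c$ small. For $|z|\ge R$, the inequality $e^x\le1+x+x^2e^{|x|}$ gives

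$$\mathbb Ee^{\zeta(|z^+|-|z|)}\le1-\frac{\zeta S^2}R+C\zeta^2S^2\le1-\frac{\zeta S^2}{2R}.$$

For $|z|<R$ we have $\mathbb Ee^{\zeta|z^+|}\le C$. Iterating these two bounds yields

$$\mathbb Ee^{\zeta|z^{(t)}|}\le\exp\Big(\zeta|z^{(0)}|-\frac{t\zeta S^2}{2R}\Big)+\frac{CR^2}{S^2}.$$

For $t\ge2R|z^{(0)}|/S^2$, the right side is at most $CR^2/S^2$. Markov's inequality and $R\ge2S$ complete the proof. ∎
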